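\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\few}{2^{2^{O(\log^* n)}}}

\title{Pure Differentially Private Real Summation\\ from $\few$ Anonymous Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ parties want to add up numbers in $[0,1]$ by sending one round of anonymous messages. Under approximate differential privacy, a constant number of messages per party gives the accuracy of a trusted curator. Under \emph{pure} differential privacy, the best known protocol with this accuracy sends $O(\log^3(n)/\eps)$ messages per party in expectation.

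We reduce this number to almost a constant. For all sufficiently large $n$, all $1/n\le\eps\le1$ and any constant $\beta>0$, we give an $\eps$-differentially private protocol with mean squared error at most $(2+\beta)/\eps^2$. Each party sends at most $\few\log(2/\eps)$ messages of $O(\log n)$ bits. For constant $\eps$, this grows more slowly than every iterated logarithm.

The result follows from a secure aggregation protocol that protects \emph{every} transcript and fails with polynomially small probability. The transcripts that would expose additive shares also overload a random code, and the overloaded code then hides the inputs. Our results are information-theoretic: the codes are chosen at random and the analyzer decodes by exhaustive search.
\end{abstract}

\section{Introduction}

In the \emph{anonymized model} of Ishai et al.~\cite{IKOS}, each of $n$ parties sends several messages, and an analyzer receives them with no indication of their origin. Their ``split and mix'' protocol computes a sum in a finite group: each party cuts its input into random additive shares and sends the shares separately. Ghazi, Manurangsi, Pagh and Velingker~\cite{GMPV}, and independently Balle et al.~\cite{BBGN20}, proved that constantly many shares suffice when the group size and the inverse statistical distance are polynomial in $n$.

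Statistical security leaves rare transcripts unprotected. If all shares happen to be zero, the analyzer learns that all inputs are zero. We show how to protect every transcript while keeping the number of messages almost constant.

\paragraph{Pure Differential Privacy in the Shuffled Model.}
In differential privacy~\cite{DMNS}, the same setting is called the \emph{shuffled model}~\cite{Bittau,CSUZZ,EFMRTT}. Split and mix yields $(\eps,\delta)$-private summation of real numbers with error $O(1/\eps)$ from $O(1+\log(1/\delta)/\log n)$ messages per party~\cite{BBGN20,GMPV}. The authors of~\cite{GMPV} closed their paper by asking how much communication is needed when $\delta=0$.

Later work suggested that this case is much more expensive. The best pure protocols for real numbers treat each bit of the input separately and send about $\log^3n$ messages~\cite{GGKMPV,GKM}. Moreover, for constant $\eps$ and error $n^{1/2-\Omega(1)}$, a protocol with at most $m$ messages of $b$ bits per party must have $m^2b=\Omega(\log n)$~\cite{GGKMPV}. This forces about $\sqrt{\log n}$ messages if they are short. It leaves open how many are needed when they have $O(\log n)$ bits, as in split and mix.

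\subsection{Our Results}

\paragraph{Secure aggregation.}
Our first result replaces statistical distance by a multiplicative guarantee.

\begin{theorem}[Pointwise secure aggregation]\label{thm:secure}
Let $n$ be sufficiently large and let $1\le\sigma\le n$ be an integer. There are a modulus $n^5\le Q\le n^6$ and a one-round protocol for $n$ parties with inputs in $\Z_Q$ such that:
\begin{enumerate}
\item each party sends at most $\sigma\cdot\few$ messages of $O(\log n)$ bits;
\item the analyzer outputs the sum with probability at least $1-n^{-10}$;
\item if $\bx,\bx'\in\Z_Q^n$ have the same sum and differ in two positions, then every transcript is at most $1+2^{-\sigma}$ times as likely under $\bx$ as under $\bx'$.
\end{enumerate}
\end{theorem}

\paragraph{Differentially private aggregation.}
Adding distributed noise gives our main result.

\begin{theorem}[Pure private real summation]\label{thm:dp}
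Let $n$ be sufficiently large and let $\eps,\beta\in[1/n,1]$. There is an $\eps$-differentially private protocol in the shuffled model for summing $n$ numbers in $[0,1]$ with mean squared error at most $(2+\beta)/\eps^2$. Each party sends at most
\[
\few\cdot\log\frac{2}{\beta\eps}
\]
messages of $O(\log n)$ bits.
\end{theorem}

The Laplace mechanism, run by a trusted curator, has mean squared error $2/\eps^2$. Figure~\ref{fig:comparison} compares Theorem~\ref{thm:dp} with earlier protocols. Besides the dependence on $n$, it improves the dependence on $1/\eps$ in~\cite{GKM} from linear to logarithmic, and its bound holds in the worst case. For constant $\eps$ and $\beta$, the total number of bits is optimal up to the factor $\few$.\footnote{This is a standard quantization bound. Suppose the inputs are independent and uniform, and each party has at most $2^B$ possible outputs. Even given the output of every party, each input has expected conditional variance $\Omega(4^{-B})$. The mean squared error is therefore $\Omega(n4^{-B})$.}

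All parties run the same encoder with private coins, and they are assumed to follow the protocol. The encoder uses codebooks of polynomial size, whose existence we prove by the probabilistic method. We do not give an efficient analyzer, and our constants are far from practical. We also leave open whether a constant number of messages suffices.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Privacy}&\textbf{Messages per party}&\textbf{Bits each}&\textbf{Error}\\
\hline\hline
\cite{BBGN20,GMPV}&$(\eps,\delta)$&$1+\log(1/\delta)/\log n$&$\log n$&$1/\eps$\\ \hline
\cite{GGKMPV}&pure&$\log^3n$ for constant $\eps$&$\log\log n$&$\tilde O(\eps^{-3/2})$\\ \hline
\cite{GKM}&pure&$\log^3(n)/\eps$ in expectation&$\log\log n$&$1/\eps$\\ \hline
Theorem~\ref{thm:dp}&pure&$\few\log(2/\eps)$&$\log n$&$1/\eps$\\ \hline
\end{tabular}
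\caption{Summation of real numbers in the shuffled model, for $\eps\le1$. Constant factors are omitted.}
\label{fig:comparison}
\end{figure}

\subsection{Related Work}

\paragraph{Protocols in the shuffled model.}
With one message per party, pure privacy in the shuffled model is no more powerful than local privacy~\cite{BC}, so the error is $\Omega(\sqrt n)$ for constant $\eps$. Ghazi et al.~\cite{GGKMPV} gave the first pure protocols with constant error. Cheu and Yan~\cite{CY} reached error $O(1/\eps)$ with polynomially many messages, and Ghazi, Kumar and Manurangsi~\cite{GKM} did so with polylogarithmically many. Under approximate privacy, $1+o(1)$ messages suffice in expectation~\cite{GKMPS}. Bitansky et al.~\cite{BEGI} showed that, without a limit on communication, the model supports statistically secure computation of general functions.

\paragraph{Ideas that we use.}
Masking the inputs by keys whose sum is revealed is the idea behind split and mix~\cite{IKOS}. Rare input-independent behavior that covers extreme transcripts appears in~\cite{GGKMPV,CY,GKM}. Our noise is the distributed discrete Laplace noise used by Balle et al.~\cite{BBGN20}. Decoding many users of one random codebook is the subject of unsourced random access~\cite{Pol}, and our decoding proof is a stopping-set argument as in~\cite{DPTRU}. Our cascade of rarer and denser codes is reminiscent of~\cite{LMSS}. Section~\ref{sec:main} uses a form of Sinkhorn scaling~\cite{Sink} and the switching method~\cite{MW}.

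\subsection{The Masking Protocol}

Each party draws a random mask $r$ and sends $x+r$. Its other messages do not depend on $x$. They let the analyzer recover the sum of all masks.

Modulo a prime $q\approx n^{0.01}$, the mask is a sum of \emph{keys}, and each key is a sum of \emph{shares}. To produce a share, a party picks $y,z,c\in\Z_q$ uniformly and sends three \emph{capsules}. A capsule is a small multiset of messages that encodes a payload. It is tagged with an element of $\Z_q$, called its \emph{zone}. The party sends
\begin{itemize}
\item a \emph{plain} capsule in zone $y$;
\item a plain capsule and a \emph{marked} capsule in zone $z$, the latter carrying $c$.
\end{itemize}
The share is $y+c$. In a typical run, the analyzer decodes the multiset of payloads in each zone. This reveals the sum of the $y$'s and the sum of the $c$'s.

\subsection{Overview of Proofs}

\paragraph{Shares.}
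A share is exposed only if both $y$ and $c$ can be predicted. The value $y$ can be predicted only if the $y$'s of all parties fall into few zones, and these zones are then overloaded. An overloaded zone is much more likely to be filled by pairs of capsules than by single ones. So, conditioned on the transcript, most marked capsules lie in overloaded zones, where they cannot be decoded. Hence, for every transcript, a share is unlikely to lie in any given small set. Sums of shares are then pointwise close to uniform.

\paragraph{Capsules.}
This argument needs capsules that can be decoded at normal load, although \emph{every} multiset of messages has other explanations of comparable likelihood. A sparse random code has the second property only up to a loss that grows with its alphabet, because sparse hypergraphs have large independent sets~\cite{AKPSS}. With a small alphabet, the difficult transcripts are instead those that repeat messages. We explain the repeats by a rare type of capsule that sends one message many times. Such a capsule reports this message, and its payload, through two capsules of a second code. Since these reports are rare, the second code can afford an exponentially larger ratio of alphabet size to load. The recursion ends after $\log^*n$ levels.

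\paragraph{From one key to all keys.}
So far we control one party's key, whereas the analyzer may know the other inputs and hence the other masks. We add six independent keys. Conditioning on the masks reweights two of them by a likelihood determined by the other four. We show that this likelihood is close to a mixture of functions that each look at only a tenth of the parties. The remaining parties have equidistributed keys, and we use one of them to move mass between two given masks.

\subsection*{Organization of the Rest of the Paper}
Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:main} derives Theorem~\ref{thm:secure} from the existence of good keys. Section~\ref{sec:keys} builds the keys from capsules, and Section~\ref{sec:capsules} builds the capsules. Theorem~\ref{thm:dp} is proved in Appendix~\ref{app:dp}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is sufficiently large and $q$ is a prime in $[n^{0.01}/2,n^{0.01}]$. Implied constants are absolute. We write $\one_i$ for the $i$-th unit vector.

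\subsection{Protocols and Privacy}
An encoder maps an input to a random multiset of messages. The \emph{transcript} is the union, with multiplicities, of the encodings of all parties. A protocol is \emph{$\eps$-differentially private} if changing one input changes the probability of each transcript by a factor of at most $e^\eps$. When several subprotocols run in parallel, their messages carry distinct tags.

\subsection{Distributions}
Densities, norms and convolutions on $\Z_q$ are taken with respect to the uniform probability measure. For two probability densities, Cauchy--Schwarz gives
\begin{equation}\label{eq:conv}
\|f*f'-1\|_\infty\le\|f-1\|_2\,\|f'-1\|_2 .
\end{equation}

We identify a multiset of messages with a monomial, and a measure on multisets with a polynomial with nonnegative coefficients. The law of a union of independent multisets is then the product of their laws. We write $\preceq$ for coefficientwise inequality. It is preserved by sums and products.

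\subsection{Key Generators}
A \emph{key generator} is a distribution on pairs consisting of a key in $\Z_q$ and a multiset of messages. When several parties sample it independently, the union of their messages is the \emph{view}.

\begin{definition}
A key generator is \emph{$\eta$-uniform} if, for every number of parties in $[n/2,n]$ and every possible view, the conditional density of one party's key lies in $[1-\eta,1+\eta]$ everywhere. It has \emph{error} $p$ if the sum of the keys of $n$ parties can be computed from their view with probability at least $1-p$.
\end{definition}

\begin{observation}\label{obs:seq}
Fix a view of $n$ parties for an $\eta$-uniform generator. The keys are exchangeable. Given the keys of at most $n/2$ parties, any other key has density in $[1-\eta,1+\eta]$.
\end{observation}

Indeed, conditioning also on the messages of those parties leaves a view of the remaining parties.

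\section{Proof of Theorem~\ref{thm:secure}}\label{sec:main}

The theorem follows from two propositions. The first is proved in Sections~\ref{sec:keys} and~\ref{sec:capsules}.

\begin{proposition}\label{prop:keys}
For every constant $\eta>0$ there is an $\eta$-uniform key generator with error $n^{-14}$ that uses at most $\few$ messages of $O(\log n)$ bits.
\end{proposition}

Let $\omega$ be the law of a variable that is uniform in $\Z_q$ with probability $n^{-20}$ and is $0$ otherwise.

\begin{proposition}\label{prop:amplify}
There is a constant $\eta>0$ with the following property. Let each of $n$ parties draw six independent keys from an $\eta$-uniform generator, and let $r_i$ be the sum of the keys of party $i$ and an independent sample of $\omega$. Fix six possible views, and let $F$ be the conditional probability mass function of $\br$. Then, for all $\br$, $s$, $i$ and $i'$,
\[
F(\br)\le1.1\,F(\br+s(\one_i-\one_{i'})).
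\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:secure}]
Fix $i\ne i'$, and let $\bar F(\br)$ be the average of $F(\br+s(\one_i-\one_{i'}))$ over $s$. Proposition~\ref{prop:amplify} gives $|F-\bar F|\le\bar F/10$. Let $F=F_1*F_2$ be the mass function of a sum of two independent vectors. Then $\bar F=\bar F_1*\bar F_2$ and $F-\bar F=(F_1-\bar F_1)*(F_2-\bar F_2)$. So a sum of $\sigma+4$ independent copies of $\br$ satisfies $|F-\bar F|\le10^{-\sigma-4}\bar F$, for all views.

Let $Q$ be a product of $600$ distinct primes in $[n^{0.01}/2,n^{0.01}]$. Each party generates such a sum for every prime and combines the results into a mask in $\Z_Q$. It sends the messages of all its keys, and its input plus its mask. Suppose the analyzer even sees who sent each masked input. The ratio in item~3 is then a ratio of two conditional probabilities of mask vectors. It is at most
\[
\left(\frac{1+10^{-\sigma-4}}{1-10^{-\sigma-4}}\right)^{600}\le1+2^{-\sigma}.
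\]
The analyzer subtracts the sum of the keys from the sum of the masked inputs. It errs only if a generator fails or a sample of $\omega$ is nonzero. This has probability $O(\sigma n^{-14})$.
\end{proof}

\subsection{Approximating a Likelihood by Juntas}

We picture the keys as a table of \emph{cards}, with one row for each party. Let $h=(h_1,\dots,h_4)$ be four histograms on $\Z_q$, each of total size $\ell$. Arrange each of them as a column, independently and uniformly at random, and add a sample of $\omega$ to each row. Let $\Lambda_h(\bv)$ be the probability that the vector of row sums is $\bv$. Since $\omega$ gives each point mass at least $n^{-21}$,
\begin{equation}\label{eq:lip}
\text{changing one card of $h$ changes $\Lambda_h(\bv)$ by a factor of at most $n^{21}$.}
\end{equation}
An \emph{$m$-junta sum} is a sum of nonnegative functions that each depend on at most $m$ coordinates.

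\begin{lemma}\label{lem:junta}
There is a constant $\xi_0>0$ such that the following holds for $0<\xi\le\xi_0$ and $n/2\le\ell\le n$. Suppose the densities $f_j$ of the histograms $h_j$ satisfy $\|f_j-1\|_2\le\xi$. Then there is an $(n/20)$-junta sum $\Psi$ with
\[
\Psi\le\Lambda_h\le e^{n^{3/4}}\Psi .
\]
Moreover, $\Lambda_h\ge q^{-\ell}\exp(-8\xi^2n-n^{3/4})$ everywhere.
\end{lemma}

\begin{proof}
For probability densities $\phi_1,\dots,\phi_4$, let $\Pr_\phi$ denote the experiment in which the cards of column $j$ are independent samples of $\phi_j$. Given that the histograms are $\tilde h$, the row sums have law $\Lambda_{\tilde h}$. Fix a vector $\bv$.

\emph{Step 1: choosing $\phi$.} Let $g$ be the density of a row sum under $\Pr_\phi$, and let $g_j$ be its density when card $j$ is left out. Given that the row sums are $\bv$, the expected density of column $j$ is $\phi_j\psi_j$, where
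\[
\psi_j(a)=\frac1\ell\sum_{i}\frac{g_j(v_i-a)}{g(v_i)} .
\]
Consider the compact convex set of all $\phi$ with $f_j/2\le\phi_j\le2f_j$ and $\|\phi_j-1\|_2\le2\xi$. On this set, \eqref{eq:conv} puts $g$ and $g_j$ within $4\xi^2$ of $1$, so $\psi_j=1\pm O(\xi^2)$. The continuous map that replaces $\phi_j$ by the normalization of $f_j/\psi_j$ therefore sends the set into itself. By Brouwer's theorem it has a fixed point, and there $\phi_j\psi_j=f_j$. For this $\phi$, given row sums $\bv$, the expected histograms are exactly $h$.

\emph{Step 2: free rows.} Since $\phi_1*\phi_2\ge1-4\xi^2$, we can flag the first two cards of a row, with probability $1-4\xi^2$, so that their sum is uniform given the flag. Independently do the same for the last two cards. A row is \emph{free} if it has both flags. The sum of a free row is uniform, and it is independent of each single card of the row. Given its sum, a row is not free with probability at most $1-(1-4\xi^2)^2/(1+4\xi^2)\le1/40$.

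Let $\bar N(a)$ be the expected number of non-free rows with sum $a$, given row sums $\bv$. Call an outcome \emph{typical} if it has at most $n/20$ non-free rows and, for each $a$, the number of non-free rows with sum $a$ is within $n^{0.6}$ of $\bar N(a)$. Put
\[
\Gamma(\bv')=\Pr\nolimits_\phi[\text{the row sums are $\bv'$ and the outcome is typical}].
\]
Splitting according to the set of non-free rows shows that $\Gamma$ is an $(n/20)$-junta sum. By Hoeffding's inequality,
\begin{equation}\label{eq:gammalow}
\Gamma(\bv)\ge\tfrac12\Pr\nolimits_\phi[\text{the row sums are }\bv]\ge\tfrac12\max\left\{\Pr\nolimits_\phi[h]\,\Lambda_h(\bv),\ q^{-\ell}(1-4\xi^2)^\ell\right\}.
\end{equation}

\emph{Step 3: comparing $\Gamma$ with $\Lambda_h$.} Condition on arbitrary row sums $\bv'$ and on a set of non-free rows that makes the outcome typical. The rows remain independent. The expected histograms are an affine function of the numbers of non-free rows with each sum, and this function equals $h$ at $\bar N$. Hence, with probability at least $1/2$, the histograms $\tilde h$ differ from $h$ in $O(qn^{0.6})$ cards.

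Turn such an $\tilde h$ into $h$ one card at a time. Each step changes $\Lambda$ as in~\eqref{eq:lip}. Each step divides the probability of the histograms by at most $2n^2$, because every value that occurs in $h_j$ has probability at least $1/(2n)$ under $\phi_j$. There are at most $(n+1)^{4q}$ choices of $\tilde h$. So for all $\bv'$,
\begin{equation}\label{eq:gammaup}
\Gamma(\bv')\le2\sum_{\tilde h\text{ near }h}\Pr\nolimits_\phi[\tilde h]\,\Lambda_{\tilde h}(\bv')\le e^{n^{0.7}}\Pr\nolimits_\phi[h]\,\Lambda_h(\bv').
\end{equation}
The function $\Gamma/(e^{n^{0.7}}\Pr_\phi[h])$ depends on $\bv$ only through its histogram. Let $\Psi$ be its average over the at most $(n+1)^q$ histograms. Both claims follow from~\eqref{eq:gammalow} and~\eqref{eq:gammaup}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amplify}}

All probabilities are conditional on the views. The columns $\bw_1,\dots,\bw_6$ of keys are then independent and exchangeable. Write $w_{ij}$ for the entry in row $i$ of column $j$, and $h$ for the histograms of the first four columns. We have
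\[
F(\br)=\sum_h\Pr[h]\,F_h(\br),\qquad F_h(\br)=\E\,\Lambda_h(\br-\bw_5-\bw_6).
\]
By symmetry, it suffices to compare $\br$ with $\br'=\br+s(\one_1-\one_2)$.

\paragraph{Concentration.}
Call two columns \emph{balanced} on a set $I$ of rows if each pair of values occurs in $(1\pm4\eta)|I|/q^2$ of these rows. Suppose $|I|\ge0.9n-2$. Then, given their entries outside $I$,
\begin{equation}\label{eq:balanced}
\text{two columns are balanced on $I$ except with probability $e^{-n^{0.9}}$.}
\end{equation}
To see this, cut $I$ into three blocks of nearly equal size and treat each block separately. As the rows of one block are revealed, Observation~\ref{obs:seq} gives each pair probability $(1\pm3\eta)/q^2$. Azuma's inequality and a union bound give~\eqref{eq:balanced}.

In particular, with probability at least $1/2$ the histograms $h$ satisfy the hypothesis of Lemma~\ref{lem:junta} with $\xi=4\eta$. Therefore
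\begin{equation}\label{eq:Flow}
F(\br)\ge q^{-n}\exp(-128\eta^2n-o(n)).
\end{equation}

\paragraph{Histograms far from uniform.}
Let $\delta=\min\{\xi_0^2/20,1/80\}$. Call $h$ \emph{far} if $\|f_j-1\|_1>\delta$ for some $j$. Let $\KL_j$ be the relative entropy of $f_j$ with respect to the uniform law, and let $m=\lfloor n/2\rfloor$. By Observation~\ref{obs:seq}, $\E\prod_{i\le m}f_j(w_{ij})\le e^{\eta m}$. Given that column $j$ has histogram $h_j$, this expectation is at least $e^{m\KL_j}$ by Jensen's inequality. Thus $\Pr[h_j]\le e^{-m(\KL_j-\eta)}$.

Next, $\Lambda_h$ is at most the probability of a single arrangement of column $j$, which is at most $(n+1)^qq^{-n}e^{n\KL_j}$. We use this for the smallest $\KL_j$. For far $h$, Pinsker's inequality gives $\sum_j\KL_j\ge\delta^2/2$. So all far $h$ together contribute at most
\[
q^{-n}\exp(-\delta^2n/10+2\eta n+o(n))
\]
to $F(\br)$. If $\eta$ is a small enough constant, this is $o(F(\br))$ by~\eqref{eq:Flow}.

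\paragraph{Histograms near uniform.}
Now suppose $h$ is not far. Call a card of column $j$ \emph{heavy} if $f_j>2$ at its value. There are at most $4\delta n$ heavy cards. Condition on the rows that contain a heavy card, and on their contents. The other rows hold uniformly random arrangements of the remaining cards. The densities of these cards are at most $3$, and are within $10\delta$ of $1$ in $L^1$. Hence they are within $\sqrt{20\delta}\le\xi_0$ of $1$ in $L^2$.

Apply Lemma~\ref{lem:junta} to these rows and sum over the conditioning. We get $\Psi\le\Lambda_h\le e^{n^{3/4}}\Psi$, where $\Psi=\sum_{|S|\le n/10}\Psi_S$ and $\Psi_S\ge0$ depends only on the coordinates in $S$. Put $\Lambda_{h,S}=\Lambda_h\Psi_S/\Psi$. These functions sum to $\Lambda_h$, and $\Psi_S\le\Lambda_{h,S}\le e^{n^{3/4}}\Psi_S$.

\paragraph{Switching.}
Fix $S$ and let $I=[n]\setminus(S\cup\{1,2\})$. By~\eqref{eq:balanced}, pairs $(\bw_5,\bw_6)$ that are not balanced on $I$ contribute a fraction at most $e^{n^{3/4}-n^{0.9}}$ of $\E\,\Lambda_{h,S}(\br-\bw_5-\bw_6)$.

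Given a balanced pair, choose a row $i\in I$ with $(w_{i5},w_{i6})=(w_{15}+s,w_{26}-s)$. Swap $w_{15}$ with $w_{i5}$, and swap $w_{26}$ with $w_{i6}$. The new pair $(\bw_5',\bw_6')$ has the same probability, and
\[
\br'-\bw_5'-\bw_6'=\br-\bw_5-\bw_6 .
\]
There are at least $(1-4\eta)|I|/q^2$ choices of $i$. Conversely, the old pair is determined by the new pair and by $i$, and row $i$ must now hold $(w_{15}'-s,w_{26}'+s)$. So each new pair arises at most $(1+4\eta)|I|/q^2+1$ times. Summing over $S$ gives $F_h(\br)\le1.09\,F_h(\br')$ when $\eta\le0.01$. Together with the bound for far histograms, this proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:keys}}\label{sec:keys}

\subsection{Capsules}

Let $W=c_0^{\log^*n}$ for a sufficiently large constant $c_0$. Start from $n^{10}$ and apply $x\mapsto\lceil\log_2x\rceil$ until the value first drops below $2^{W^{10}}$. Listing the values in increasing order gives
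\[
W^{10}\le K_0<K_1<\dots<K_t=n^{10},\qquad K_0<2^{W^{10}},\qquad K_{r-1}=\lceil\log_2K_r\rceil,\qquad1\le t\le\log^*n .
\]
Let $k=\lceil4n/q\rceil$. For a family of laws $(E_v)$ and a set $S$ of indices, $E_S$ denotes the average of $E_v$ over $v\in S$. The next lemma is proved in Section~\ref{sec:capsules}.

\begin{lemma}[Capsules of level $r$]\label{lem:capsule}
Let $1\le r\le t$, $H=K_{r-1}$ and $K=K_r$. Let $\cV_0$ (\emph{filler} payloads) and $\cV_1$ (\emph{active} payloads) be disjoint sets of size $D$. Suppose that
\[
Wk\le D\le H^4k,\qquad k/H^3\le k_1\le k_0=k,
\]
and put $\kappa_\tau=W\sqrt{Dk_\tau}$ for $\tau\in\{0,1\}$. There is a random family of laws $(E_v)_{v\in\cV_0\cup\cV_1}$ on multisets of one fixed size, at most $W$, whose messages have $O(\log n)$ bits, such that:
\begin{enumerate}
\item[(a)] \emph{Decoding.} Fix a list of at most $k$ payloads, at most $k_1$ of them active, and sample $E_v$ for each. The multiset of payloads can be recovered from the union of the samples, except with probability $n^{-19}$ over the family and the samples.
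\item[(b)] \emph{Exchange.} With probability at least $1-W^{-8}$, the family has the following property. Let $1\le d\le\sqrt K\,k$ and $\emptyset\ne S\subseteq\cV_\tau$. Let $v_1,\dots,v_d\in\cV_1$ contain no payload more than $\nu$ times. Then
\begin{equation}\label{eq:exchange}
E_S^d\preceq\lambda^{Wd}\prod_{i=1}^dE_{v_i}\qquad\text{whenever}\qquad
\lambda\ge\max\left\{W,\ \frac{H\kappa_\tau\nu}{d},\ \frac{H\kappa_\tau^2}{|S|d}\right\}.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Shares Avoid Small Sets}

For each $r$ we define \emph{gadget $r$}. Take capsules of level $r$ with $k_1=k$ and with $D\in[H^3k,2H^3k]$ a multiple of $2q$. Write $\kappa=\kappa_1$, so that $H\kappa\le H^3k/2\le D/2$. Split $\cV_1$ into a \emph{plain} half and a \emph{marked} half. Color the marked payloads by $\Z_q$, using each color equally often. A plain or marked capsule has a uniformly random payload from the corresponding half.

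A party picks $y,z\in\Z_q$ uniformly. It sends a plain capsule in zone $y$, and a plain and a marked capsule in zone $z$. Its \emph{share} is $y+c$, where $c$ is the color of its marked capsule.

Let $a_\zeta$ and $b_\zeta$ be the numbers of parties with $y=\zeta$ and with $z=\zeta$. Zone $\zeta$ contains $a_\zeta+b_\zeta$ plain and $b_\zeta$ marked capsules. The payloads in all zones therefore determine the sum of the shares. With $n$ parties, a zone receives more than $k$ capsules with probability $e^{-\Omega(n/q)}$. By Lemma~\ref{lem:capsule} and Markov's inequality, we can fix a family that satisfies~(b) and for which each zone is decoded except with probability $n^{-15}$.

\begin{lemma}\label{lem:share}
Let $\max\{K_r^{-1/4},1/q\}\le\mu\le1/K_{r-1}$, and let $T\subseteq\Z_q$ have size at most $\mu^{20W}q$. For every $n'\in[n/2,n]$ and every possible view of $n'$ parties in gadget $r$, the share of a given party lies in $T$ with conditional probability at most $5\mu$.
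\end{lemma}

\begin{proof}
Let $S'$ be either half of $\cV_1$, and let $S\subseteq\cV_1$ have size $\delta D/2$ with $0<\delta\le1$. Draw $d$ independent payloads from $S'$ and cut them into $\nu=\lceil d/|S'|\rceil$ blocks of size at most $|S'|$. With probability at least $e^{-d}$, no block repeats a payload. So~\eqref{eq:exchange} gives, for $d\le\sqrt K\,k$,
\begin{equation}\label{eq:avg}
E_S^d\preceq(e\lambda^W)^dE_{S'}^d,\qquad\lambda=\max\{W,\ 1+H\kappa/(\delta d)\}.
\end{equation}
Put $\theta_1=\mu^{-2W}n/q$ and $\theta_2=\mu^{-16W}n/q$. We use repeatedly that $W^{10}\le H\le1/\mu$.

\emph{Step 1: crowded zones hide colors.} Condition on the view and on $(a,b)$. Consider a zone with $b_\zeta>\theta_1$, and a translate $T'$ of $T$. Choose a set $S$ of marked payloads that contains all those with color in $T'$ and has $\delta\in[\mu W^{-W}/32,\mu W^{-W}/16]$. Let $d=\lceil H\kappa/\delta\rceil$. Then $d\le H^4W^Wk/\mu$, so $d\le\sqrt K\,k$ and $d\le\mu\theta_1$.

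Now~\eqref{eq:avg} holds with $\lambda=W$. Hence any $d$ given marked capsules all have payloads in $S$ with conditional probability at most $(e\delta W^W)^d$. Let $X$ count the capsules of the zone with payload in $S$. Then
\[
\Pr[X\ge\mu b_\zeta]\le\frac{\E\binom Xd}{(\mu b_\zeta/d)^d}\le\left(\frac{e^2\delta W^W}{\mu}\right)^d\le2^{-d}\le\mu .
\]
So a given marked capsule of the zone has color in $T'$ with probability at most $2\mu$.

\emph{Step 2: the law of $(a,b)$.} The view determines each $a_\zeta+2b_\zeta$. Subject to this and to $\sum a_\zeta=\sum b_\zeta=n'$, the conditional probability of $(a,b)$ is proportional to
\begin{equation}\label{eq:weight}
\prod_\zeta\frac{Z_\zeta(b_\zeta)}{a_\zeta!\,b_\zeta!}.
\end{equation}
Here $Z_\zeta(b)$ is the probability of the messages seen in zone $\zeta$ when $b$ of its capsules are marked. Changing $b$ by $d$ changes $Z_\zeta(b)$ by a factor of at most
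\begin{equation}\label{eq:role}
\bigl(H^4(1+k/d)\bigr)^{Wd}.
\end{equation}
For $d\le k$ this follows from~\eqref{eq:avg} with $\delta=1$ and $\lambda\le H^3k/d$. For larger $d$, make the change in steps of size between $k/3$ and $k$.

\emph{Step 3: rearranging.} Call $(a,b)$ \emph{bad} if
\[
\sum_{\zeta:\,a_\zeta>\theta_2}a_\zeta>\mu n\qquad\text{and}\qquad\sum_{\zeta:\,b_\zeta\le\theta_1}b_\zeta>\mu n .
\]
For a bad pair, define
\[
Y=\{\zeta:a_\zeta>\theta_2,\ b_\zeta\le2a_\zeta/\mu\},\qquad Y'=\{\zeta:0<b_\zeta\le\theta_1,\ a_\zeta\le2b_\zeta/\mu\}.
\]
These sets are disjoint. The second condition in each discards mass at most $\mu n/2$, so $\sum_Ya_\zeta$ and $\sum_{Y'}b_\zeta$ exceed $\mu n/2$. Let $B=\lceil\mu n/16\rceil$. Choose nonnegative integers $d_\zeta\le a_\zeta/4$ on $Y$ and $d_\zeta\le b_\zeta/2$ on $Y'$, with sum $B$ on each set. Add $(-2d_\zeta,d_\zeta)$ to $(a_\zeta,b_\zeta)$ on $Y$, and add $(2d_\zeta,-d_\zeta)$ on $Y'$. This respects all constraints.

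The factor $1/(a_\zeta!b_\zeta!)$ is multiplied by at least
\[
\left(\frac{(a_\zeta/2)^2}{3a_\zeta/\mu}\right)^{d_\zeta}\ge\left(\frac{\mu\theta_2}{12}\right)^{d_\zeta}\text{ on }Y,\qquad
\left(\frac{b_\zeta/2}{(3b_\zeta/\mu)^2}\right)^{d_\zeta}\ge\left(\frac{\mu^2}{18\theta_1}\right)^{d_\zeta}\text{ on }Y'.
\]
The total gain is at least $(\mu^{3-14W}/216)^B$. By~\eqref{eq:role}, Jensen's inequality and $qk\le5n$, the factors $Z_\zeta$ lose at most
\[
\bigl(H^4(1+qk/(2B))\bigr)^{2WB}\le\mu^{-12WB}.
\]
So~\eqref{eq:weight} grows by a factor of at least $2^B$. Each bad pair thus has probability at most $2^{-B}$. All bad pairs together have probability at most $(n+1)^q2^{-B}\le\mu$.

\emph{Step 4: conclusion.} Condition on a pair that is not bad. The party's $y$ and $z$ have laws $a/n'$ and $b/n'$, and $y$ is independent of $(z,c)$. If the first inequality in the definition of a bad pair fails, then for every $c$,
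\[
\Pr[y\in T-c]\le(\mu n+|T|\theta_2)/n'\le4\mu .
\]
If the second fails, then $b_z>\theta_1$ except with probability $2\mu$, and Step~1 gives $\Pr[c\in T-y]\le4\mu$.
\end{proof}

\subsection{From Shares to Keys}

\begin{proof}[Proof of Proposition~\ref{prop:keys}]
A \emph{block} consists of one independent copy of each of the $t$ gadgets. Fix a view of a block, and let $f$ be the conditional density of the sum of one party's $t$ shares. These shares are conditionally independent, so each bound of Lemma~\ref{lem:share} applies to their sum. Let $\theta=1/(80W)$. We claim that every nonempty set $T$ of density $\delta$ satisfies
\begin{equation}\label{eq:condense}
\Pr\nolimits_f[T]\le5K_0\,\delta^\theta .
\end{equation}
Put $\mu_0=\delta^{1/(20W)}\ge1/q$. If $\mu_0>1/K_0$, the claim is trivial. Otherwise choose $r$ with $1/K_r<\mu_0\le1/K_{r-1}$, and apply Lemma~\ref{lem:share} with $\mu=\max\{\mu_0,K_r^{-1/4}\}\le\mu_0^{1/4}$.

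We draw two consequences. First, the set $\{f>x\}$ has density at most $1/x$, so its probability is at most $5K_0x^{-\theta}$. Integrating gives $\E_f[f^{\theta/2}]\le6K_0$, and hence $\|f\|_{1+\theta/2}\le6K_0$. Let $m=\lceil2/\theta\rceil+1$. By Young's inequality, a sum of $m$ blocks has density at most $(6K_0)^m$.

Second, let $\delta_0=(10K_0)^{-1/\theta}$, which exceeds $2/q$. Let $\chi$ be a nontrivial character. Since $q$ is prime, the set on which $\chi$ is within angle $\pi\delta_0/2$ of a given direction has density at most $\delta_0$. By~\eqref{eq:condense}, its probability is at most $1/2$. Thus $|\hat f(\chi)|\le1-\delta_0^2/4$.

The key is the sum of $2m+m'$ independent blocks. By Fourier inversion, Cauchy--Schwarz and Parseval's identity, its conditional density differs from $1$ by at most
\[
(6K_0)^{2m}(1-\delta_0^2/4)^{m'} .
\]
This is at most $\eta$ for some $m'\le2^{W^{O(1)}}$. The number of messages is at most $3Wt(2m+m')=\few$. There are fewer than $n$ zones in all, so the error is at most $n^{-14}$.
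\end{proof}

\section{Proof of Lemma~\ref{lem:capsule}}\label{sec:capsules}

We use downward induction on $r$, and prove~\eqref{eq:exchange} with $\lambda^{C_rd}$ in place of $\lambda^{Wd}$. Capsules of level $t+1$ are empty, so they can be exchanged at no cost and $C_{t+1}=0$. Write $C'=C_{r+1}$, and set
\[
M=400,\qquad g=8(1+2C'),\qquad G=gM,\qquad N=Kk,\qquad\gamma=K^{-4}.
\]
We will obtain an integer $C_r=O(G)$, with an implied constant that does not depend on $c_0$. A capsule will consist of $G$ messages and two capsules of level $r+1$. So $C_r$, $G$, the size of a capsule and the number of codebook classes in the whole recursion are $2^{O(t)}$. We choose $c_0$ so that all of them are at most $W$.

Note that $K\ge2^{H-1}$ exceeds any fixed power of $H$, and that
\begin{equation}\label{eq:kappa}
k/H^{3/2}\le\kappa_1\le\kappa_0\le H^3k .
\end{equation}

\subsection{The Construction}

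\paragraph{Codebooks.}
Elements of $[N]$ are called \emph{cells}. For $\tau\in\{0,1\}$, let $\cV_\tau'$ be a new set of $D$ \emph{padding} payloads. We call $\cV_\tau$ and $\cV_\tau'$ the \emph{classes} of kind $\tau$. Let $J_\tau=\lceil\log_2\kappa_\tau\rceil$. Each payload of kind $\tau$ has lists numbered $j=0,\dots,J_\tau$, and list $j$ has \emph{scale} $2^{-j}\kappa_\tau$. For $j<J_\tau$, the list has $\lceil(2^jN/\kappa_\tau)^M\rceil$ entries, which are independent uniform tuples in $[N]^M$. The last list contains every tuple once.

A \emph{codeword} for $v$ is a uniform entry of its list $j$, where $j$ is chosen with probability proportional to $2^{-100j}$. Let $R_v$ be its law. The $M$ cells of a codeword are sent as separate messages.

\paragraph{Capsules.}
Take two independent families of level $r+1$, each with $k/K^3$ in the role of $k_1$. The active payloads of the first family, $L$, are the cells. The active payloads of the second, $P$, are the elements of $\cV_0\cup\cV_1$. For $r<t$, both satisfy the hypotheses of the lemma. Let $L_\bot$ and $P_\bot$ denote capsules with a uniform filler payload. For $v\in\cV_\tau$, define $E_v=\cA_v+\cB_v$, where
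\[
\cA_v=(1-\gamma)\,R_v\,R_{\cV'_\tau}^{\,g-1}\,L_\bot P_\bot,\qquad
\cB_v=\frac\gamma N\sum_{c\in[N]}c^G\,L_c\,P_v .
\]
Thus an \emph{ordinary} capsule sends $g$ codewords and two fillers. A \emph{repeating} capsule sends one cell $G$ times, and reports that cell and its own payload at the next level.

\subsection{Decoding}

If $r=t$, a repeating capsule occurs with probability at most $n^{-39}$. If $r<t$, then $K=O(\log n)$, and there are more than $k/K^3$ repeating capsules with probability at most $2^{-k/K^3}$. Outside this event, the decoder runs the two inner decoders. It learns the payloads and cells of the repeating capsules, and removes their messages. What remains is the union of at most $gk\le D$ codewords.

Call a multiset of list entries \emph{admissible} if, for each $x>0$, at most $x^2/(64M^2D)$ of them have scale at most $x$. The decoder searches for an admissible multiset with the observed union, and discards the padding payloads.

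\paragraph{The entries sent are admissible.}
It suffices that, for all $\tau$ and $j$, at most $gk_\tau4^{-j}$ codewords of kind $\tau$ come from lists numbered $j$ or higher. Indeed, at most $2gx^2/(W^2D)$ entries then have scale at most $x$. The expected number of such codewords is at most $gk_\tau2^{-100j}$. If $j\ge1$ and $gk_\tau4^{-j}\ge n^{0.1}$, a Chernoff bound applies. For larger $j$ we have $2^j\ge n^{0.4}$, and such a list is used with probability at most $n^{-38}$.

\paragraph{They are the only admissible explanation.}
Fix an admissible choice of list positions. The tuples stored there are still random. Suppose that a different admissible multiset has the same union. Let $S_+$ be the set of entries that it uses less often than the true multiset, and let $S_-$ be the set that it uses more often. These two sets cover the same cells. Let $s=|S_+|\ge1$. There are at most $(eD/s)^s$ choices of $S_+$.

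The probability that a given $S_+$ covers at most $Ms/2$ cells is at most
\[
\binom N{Ms/2}\left(\frac{Ms}{2N}\right)^{Ms}\le\left(\frac{eMs}{2N}\right)^{Ms/2}.
\]
If it covers more, then $|S_-|>s/2$. By admissibility, more than $s/4$ entries of $S_-$ have scale above $x=4M\sqrt{Ds}$. Given the tuples of $S_+$, the expected number of other entries of scale above $x$ whose cells are all covered by $S_+$ is at most
\[
16D(Ms/x)^M=16D\,4^{-M}(s/D)^{M/2}.
\]
These entries are independent, so there are at least $s/4$ of them with probability at most $(64e\,4^{-M}(s/D)^{M/2-1})^{s/4}$.

After multiplication by $(eD/s)^s$, each of the two bounds is at most $(\frac12(s/D)^{48})^s$. The sum over $1\le s\le D$ is $O(D^{-24})\le n^{-23}$. Adding the failure probabilities of the at most $2^t$ families in the recursion proves~(a).

\subsection{Estimates for the Codebooks}

\begin{lemma}\label{lem:code}
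Fix a class of kind $\tau$, and write $\kappa=\kappa_\tau$. Except with probability $4/H$, the following hold for all nonempty subsets $S$ of the class.
\begin{enumerate}
\item[(i)] For every $U\subseteq[N]$ of size $u\ge1$,
\[
R_S(U^M)\le\Bigl(\frac uN\Bigr)^M\left[6+4\Bigl(\ln\frac{eD}{|S|}+\frac u{|S|}\ln\frac{eN}u\Bigr)\Bigl(\frac\kappa u\Bigr)^M\right].
\]
\item[(ii)] Let $U_1,\dots,U_M\subseteq[N]$ be nonempty. Put $x=\min\{|S|,|U_1|,\dots,|U_M|\}$ and $y=\max\{1,H\kappa/x\}$. Then
\[
R_S(U_1\times\dots\times U_M)\ge(2y)^{-200}\prod_i\frac{|U_i|}N .
\]
\item[(iii)] Let $p$ be the law of a uniformly random coordinate of a codeword whose payload is uniform in the class. Then $\sum_cp(c)^2\le H/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $j<J_\tau$, and let $X$ count the entries in $U^M$ among the lists numbered $j$ of the payloads in $S$. The Chernoff bound gives $\Pr[X\ge6\E X+z]\le2^{-z}$. Take $z=4|S|\ln(eD/|S|)+4u\ln(eN/u)$. The union over $S$, $U$ and $j$ then has probability at most $1/N$. These lists have at least $|S|(N/\kappa)^M$ entries together, which gives the bound for each such $j$. The last list gives exactly $(u/N)^M$.

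(ii) By averaging over subsets, we may assume that all the sets have size $x$. Let $j$ be minimal with $2^j\ge y^2$. If $j\ge J_\tau$, the last list alone gives the bound. Otherwise list $j$ has scale at most $x/(Hy)$, so the expected number of its entries in the box, over all payloads in $S$, is at least $x(Hy)^M$. The number falls below half its mean with probability at most $\exp(-x(Hy)^M/8)$.

By~\eqref{eq:kappa}, $k/x\le Hy$, and so $\ln(eN/x)\le3Hy$. There are therefore at most $\exp(3(M+1)Hyx)$ choices of the sets. The union over these and over $x$ has probability at most $1/H$. Finally, list $j$ is chosen with probability at least $\frac12(2y^2)^{-100}$.

(iii) Each list entry has probability at most $1/(D(N/\kappa)^M)\le1/N$. Hence $\E\sum_cp(c)^2\le2/N$, and Markov's inequality applies.
\end{proof}

There are at most $W$ classes in the whole recursion, and $H\ge W^{10}$ at every level. So Lemma~\ref{lem:code} holds for all of them with probability at least $1-W^{-8}$. We assume this from now on.

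\subsection{The Exchange Inequality}

Expand $E_S^d$ into $2^d$ terms of the form $\cA_S^{d'}\cB_S^{d-d'}$. For any $d'\ge1$ of the positions, the hypothesis of~\eqref{eq:exchange} holds with $\lambda d/d'$ in place of $\lambda$, and $(d/d')^{d'}\le2^d$. It therefore suffices to prove, under that hypothesis,
\begin{equation}\label{eq:two}
\cB_S^d\preceq\lambda^{C'd}\prod_iE_{v_i}\qquad\text{and}\qquad\cA_S^d\preceq\lambda^{O(Gd)}\prod_iE_{v_i}.
\end{equation}

For the first inequality, note that $K$ plays the role of $H$ for the family $P$, and that the role of $\kappa_1$ is played by $W\sqrt{2Dk/K^3}\le\kappa_1/K$. The same $\lambda$ is thus valid for $P$. By induction, $P_S^d\preceq\lambda^{C'd}\prod_iP_{v_i}$, which gives the claim.

We turn to the second inequality. Write $\kappa=\kappa_\tau$ and $\rho=d/N$. The hypotheses and~\eqref{eq:kappa} give
\begin{equation}\label{eq:facts}
K\le\rho^{-2},\qquad k\nu/d\le H\lambda,\qquad D/|S|\le\lambda H^2d/k\le\lambda K .
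\end{equation}
We have $\cA_S^d\preceq\sum_V\pi(V)\,V\,(L_\bot P_\bot)^d$, where $\pi(V)$ is the probability that the $gd$ codewords have union $V$. Fix a multiset $V$ of $Gd$ cells, with multiplicities $m_c$. Let
\[
h_c=\lfloor m_c/G\rfloor,\qquad h=\sum_ch_c,\qquad\Pi=\prod_ch_c^{h_c},
\]
where $0^0=1$. Remove $Gh_c$ copies of each cell $c$, and call the remainder $V'$. It has $G(d-h)$ elements, and its multiplicities are below $G$. We will explain $V$ by $h$ repeating capsules, together with $d-h$ ordinary capsules that produce $V'$.

\paragraph{Upper bound on $\pi(V)$.}
Let $U$ be a set of $u=Gd$ cells that contains the support of $V$. By~\eqref{eq:facts}, both logarithms in Lemma~\ref{lem:code}(i) are at most $3H\lambda$. Also $\kappa/u\le\lambda/H$ and $\kappa^2/(|S|u)\le\lambda/H$. Since $G\le\lambda$, we get
\[
R_S(U^M)\le\lambda^{2M+2}\rho^M .
\]
Let $\Delta=\rho^{-M-2}$. Put $z_c=\max\{1,\sqrt{m_c}/\Delta\}^{1/M}$ on the support of $V$, and $z_c=0$ elsewhere. For any tuple $(c_1,\dots,c_M)$,
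\[
\prod_iz_{c_i}\le\mathbf 1[\text{all }c_i\in U]+\sum_i\sqrt{m_{c_i}}/\Delta .
\]
By Lemma~\ref{lem:code}(iii) and Cauchy--Schwarz, the expectation of the last sum under $R_S$ is at most
\[
\frac M\Delta\cdot\frac D{|S|}\sqrt{HG\rho}\le\frac{\lambda K}\Delta\le\lambda\rho^M .
\]
So the polynomial $R_S$ is at most $\lambda^{4M}\rho^M$ at $z$. The same holds for the padding codewords, whose payload set is at least as large. Therefore $\pi(V)\prod_cz_c^{m_c}\le\lambda^{4Gd}\rho^{Gd}$. Since $z_c^{m_c}\ge(\sqrt{h_c}/\Delta)^{gh_c/4}$ and $\Delta^{g/4}\le\rho^{-G/2}$,
\begin{equation}\label{eq:upper}
\pi(V)\le\lambda^{4Gd}\,\rho^{Gd-Gh/2}\,\Pi^{-g/8}.
\end{equation}

\paragraph{Producing $V'$.}
Let $\pi'$ be the probability that the codewords of ordinary capsules for $v_{h+1},\dots,v_d$ have union $V'$. Split $V'$ into $M$ multisets of equal size, one for each coordinate. Draw the codewords one at a time. A step \emph{succeeds} if each coordinate lies in what is left of its multiset, and we then delete these $M$ elements. If every step succeeds, the union is $V'$.

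The order of the payloads does not affect the law of the union, so we may choose it. We draw the padding codewords first. We split the other payloads into $\nu$ groups without repetitions, and always take a uniformly random payload from a largest remaining group.

Suppose $s$ codewords remain. Each coordinate has at least $s/G$ distinct cells available. The next payload is uniform either in a padding class or in a set of size at least $s/\nu$. Since $d\le\nu D$, Lemma~\ref{lem:code}(ii) applies with $y\le\lambda Gd/s$. The step succeeds with probability at least
\[
\rho^M(2\lambda)^{-200}\bigl(s/(Gd)\bigr)^{M+200}.
\]
The product of $Gd/s$ over all steps is at most $e^{Gd}$. Hence
\begin{equation}\label{eq:lower}
\pi'\ge\rho^{G(d-h)}\lambda^{-O(Gd)}.
\end{equation}

\paragraph{Turning fillers into reports.}
The repeating capsules need active inner capsules in place of fillers. By~\eqref{eq:kappa} and~\eqref{eq:facts}, we may apply the induction hypothesis to $d'\le d$ fillers with the parameter $K^5\lambda d/d'$, as long as no target payload occurs more than $\nu$ times. For $P$ this gives
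\[
P_\bot^h\preceq(K^5\lambda)^{C'h}\,2^{C'd}\prod_{i\le h}P_{v_i}.
\]
For $L$, we apply it once to each nonempty set $\{c:h_c\ge i\}$, where $i\ge1$. Let $d_i$ be the size of this set. The inequality $x\ln(d/x)\le2x\ln i+d/(ei^2)$ gives $\prod_i(d/d_i)^{d_i}\le e^d\Pi^2$. Altogether,
\begin{equation}\label{eq:inner}
(L_\bot P_\bot)^h\preceq\lambda^{O(C'd)}K^{10C'h}\,\Pi^{2C'}\prod_cL_c^{h_c}\prod_{i\le h}P_{v_i}.
\end{equation}
For $r=t$ this is trivial.

\paragraph{Putting things together.}
In $\prod_iE_{v_i}$, keep only the outcomes in which the first $h$ capsules are repeating, $h_c$ of them with cell $c$, and the others are ordinary and produce $V'$. Their total is
\[
(1-\gamma)^{d-h}\,\frac{h!}{\prod_ch_c!}\Bigl(\frac\gamma N\Bigr)^h\pi'\cdot V\,(L_\bot P_\bot)^{d-h}\prod_cL_c^{h_c}\prod_{i\le h}P_{v_i}.
\]
We have $h!/N^h\ge\rho^he^{-d}$, $\prod_ch_c!\le\Pi$ and $\gamma\ge\rho^8$. By~\eqref{eq:upper}, \eqref{eq:lower} and~\eqref{eq:inner}, the term $\pi(V)\,V\,(L_\bot P_\bot)^d$ is at most this total times
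\[
\lambda^{O(Gd)}\;\rho^{(G/2-9-20C')h}\;\Pi^{1+2C'-g/8}.
\]
By the choice of $g$, the last two factors are at most $1$. Different multisets $V$ use disjoint sets of monomials of $\prod_iE_{v_i}$. Summing over $V$ proves~\eqref{eq:two}, and with it Lemma~\ref{lem:capsule}. \qed

\section{Conclusion and Open Questions}

For constant $\eps$, real numbers can be summed with pure privacy and nearly Laplace error from $\few$ anonymous messages of logarithmic length. In particular, for such messages no lower bound on their number can grow as fast as a fixed iterated logarithm.

Does a constant number of messages suffice? Each level of our recursion needs its own messages, and we do not see how to reuse them. On the other hand, we know no superconstant lower bound for constant $\eps$.

A second question is computational. Our capsules are decoded by searching for a perfect matching in a sparse hypergraph. Explicit capsules with the exchange property and a polynomial-time decoder would make the analyzer efficient.

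\appendix
\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

We use the noise of Balle et al.~\cite{BBGN20}. The privacy proof needs an extra argument, because Theorem~\ref{thm:secure} only compares inputs that differ in two positions.

\paragraph{The protocol.}
Let $\Delta=n^2$, $\eps'=(1-\beta/10)\eps$ and $\alpha=e^{-\eps'/\Delta}$. Party $i$ rounds $\Delta x_i$ to the nearest integer $\hat x_i$. It draws two independent variables $z_i^+$ and $z_i^-$. Each is distributed as $\sum_{j\ge1}jN_j$, where the $N_j$ are independent Poisson variables with means $\alpha^j/(jn)$. Let $z_i=z_i^+-z_i^-$. The parties run the protocol of Theorem~\ref{thm:secure} on the values $\hat x_i+z_i$ modulo $Q$. The analyzer takes the representative of the result in $(-Q/2,Q/2]$, divides it by $\Delta$, and clips it to $[0,n]$.

\paragraph{Accuracy.}
The totals $Z^\pm=\sum_iz_i^\pm$ are geometric, with $\Pr[Z^\pm=a]=(1-\alpha)\alpha^a$. So $Z=Z^+-Z^-$ has probabilities proportional to $\alpha^{|Z|}$, and variance $2\alpha/(1-\alpha)^2\le2\Delta^2/\eps'^2$. Rounding contributes a bias of at most $1/(2n)$. A decoding failure or a wraparound occurs with probability at most $2n^{-10}$. The mean squared error is therefore at most $2/\eps'^2+n^{-2}\le(2+\beta)/\eps^2$.

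\paragraph{Privacy.}
Let $\eta=2^{-\sigma}$. Fix a transcript, and let $\Phi(\bz)$ be its probability when the values are $\hat\bx+\bz$. By symmetry, we may assume that the neighboring input changes $\hat x_1$ by $s$, where $|s|\le\Delta$. It suffices to show that, for every integer $\tau$,
\begin{equation}\label{eq:goal}
\E[\Phi(\bz+s\one_1);\,Z=\tau-s]\le e^\eps\,\E[\Phi(\bz);\,Z=\tau].
\end{equation}
By Theorem~\ref{thm:secure}, $\Phi$ is either zero on all vectors with sum $\tau$ or positive on all of them. Assume the latter, and define
\[
\varphi(a,b)=\E\bigl[\Phi(\bz+(\tau-a+b)\one_1)\mid Z^+=a,\ Z^-=b\bigr].
\]

For a function $\psi\ge0$, the size-bias identity for Poisson variables gives
\[
a\,\E[\psi(\bz^+);\,Z^+=a]=\sum_{j=1}^a\frac{\alpha^j}n\sum_{i=1}^n\E[\psi(\bz^++j\one_i);\,Z^+=a-j].
\]
So, given $Z^+=a\ge1$, we can sample $\bz^+$ as follows. Choose $u$ uniformly from $\{0,\dots,a-1\}$, sample $\bz^+$ given $Z^+=u$, and add $a-u$ to a random coordinate. Moving this last amount to party $1$ changes $\Phi$ by a factor of at most $e^\eta$. Therefore
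\[
\varphi(a,b)=e^{\pm\eta}A_a,\qquad\text{where }A_a=\frac1a\sum_{u<a}\varphi(u,b).
\]
It follows that $|\ln(A_{a+1}/A_a)|\le2\eta/(a+1)$, and that $\varphi(a,b)=e^{\pm O(\eta)}A_{a+1}$ for all $a\ge0$. The same reasoning applies to $b$. Hence
\begin{equation}\label{eq:slow}
\left|\ln\frac{\varphi(a,b)}{\varphi(a',b')}\right|\le O(\eta)\left(1+\left|\ln\frac{a+1}{a'+1}\right|+\left|\ln\frac{b+1}{b'+1}\right|\right).
\end{equation}

The two expectations in~\eqref{eq:goal} equal
\[
\Pr[Z=\tau']\cdot\E_u\,\varphi(a_0+u,b_0+u)
\]
for $\tau'=\tau-s$ and $\tau'=\tau$ respectively. Here $a_0=\max\{\tau',0\}$, $b_0=\max\{-\tau',0\}$, and $u$ is geometric with ratio $\alpha^2$. Let $\ell=\lceil\Delta/\eps'\rceil$ and $X=|\ln\frac{u+1}{\ell+1}|$. The variable $u$ has mean $O(\ell)$ and point masses $O(1/\ell)$, so $\E e^{X/2}=O(1)$. For small $\eta$, inequality~\eqref{eq:slow} and Jensen's inequality give
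\[
\E_u\,\varphi(a_0+u,b_0+u)=e^{\pm O(\eta)}\varphi(a_0+\ell,b_0+\ell).
\]
Since $|s|\le\ell$, \eqref{eq:slow} also shows that the right-hand side changes by a factor $e^{O(\eta)}$ between the two values of $\tau'$. The factor $\Pr[Z=\tau']$ changes by at most $e^{\eps'}$. The ratio of the two expectations is thus at most $e^{\eps'+O(\eta)}$. Taking $\sigma=\lceil\log_2(1/(\beta\eps))\rceil+O(1)$ proves~\eqref{eq:goal}. \qed

\end{document}
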